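# Competitive Two-Sample Testing on Graphs and Markov Chains: Three Size-Free Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-sample test for relational data should work without a bound on the number of vertices. Competitive analysis makes this requirement precise. It compares one universal test with an oracle that knows both sources but must ignore vertex names. For independent symbols, $\tilde O(n^{3/2})$ observations are known to match an oracle that uses $n$. To our knowledge, no corresponding rate was known for graphs or for sources with memory. We give rates for three ways of sampling a graph. Sampled edges require $\Theta(n^{5/2})$ observations, and hyperedges of order $r$ require $\Theta(n^{\min\{(3r+4)/4,\,(2r+4)/3\}})$. Random walks of constant expected length require $n^{\Theta(\log\log n)}$, so no test for Markov sources is polynomially competitive. Sampled vertices of a graphon require $2^{\Theta(n)}$. The same rates hold for classification, and none depends on the size of the underlying graph.

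## 1 Introduction

Many data sets record relations among a large and unknown collection of entities. Messages link senders to recipients, sentences are walks on a vocabulary, and surveys reveal the subgraph induced by their participants. A basic task is to decide whether two such data sets come from the same source.

Worst-case guarantees for this task grow with the size of the domain (Chan et al., 2014), and become empty when the domain is unbounded. Acharya et al. (2011, 2012) introduced a different benchmark. Consider an oracle test designed for one pair of sources, subject to being invariant under renaming of symbols. If the oracle succeeds with $n$ observations, how many does a single universal test need? For independent symbols, they proved an upper bound of order $n^{3/2}$ and a lower bound of order $n^{7/6}$, up to logarithmic factors.

These guarantees do not cover graphs. One can treat each edge as an opaque symbol, but the resulting test competes only with oracles that ignore which edges share a vertex. Such oracles cannot compute a degree or count a triangle. The appropriate oracle is invariant only under renaming of *vertices*. This leads to our question:

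> *How many observations does a universal test need to match every label-invariant test on a graph? Is the number polynomial?*

The answer depends on how the graph is sampled.

**Table 1.** Observations needed to match an oracle that uses $n$.

| Sampling unit | Universal test |
|---|---|
| Symbols (Acharya et al., 2012) | at most $\tilde O(n^{3/2})$ |
| Edges | $\Theta(n^{5/2})$ |
| Walks of a Markov chain | $n^{\Theta(\log\log n)}$ |
| Vertices of a graphon | $2^{\Theta(n)}$ |

The three new rates have a common cause:

> *An invariant oracle can recover labels from structure. The cost of universality is set by how many labels the sampling scheme lets it tell apart.*

Our contributions are as follows.

- We determine the competitive sample size for edges, and for hyperedges of every fixed order, up to constant factors (Theorem 4.1).
- We show that it is superpolynomial for Markov sources, and we find the order of its exponent (Theorem 4.2).
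- We show that it is exponential under vertex sampling. For classifying a graph of the oracle's size, we also find the base of the exponential (Theorem 4.3).
- We transfer all three testing rates to classification (Corollary 4.4).

## 2 Related Work

**Competitive and instance-optimal inference.** The closest work is that of Acharya et al. (2011, 2012), whose benchmark we adopt. The first paper uses the fact that two samples of symbols have only $\exp(O(n^{2/3}))$ joint profiles. Graphs with $n$ edges have $\exp(\Theta(n\log n))$ isomorphism types, which is too many for that argument. Similar oracles appear in distribution learning (Valiant and Valiant, 2016) and uniformity testing (Blanc et al., 2025). Diakonikolas and Kane (2016) and Lam-Weil et al. (2022) give closeness tests that adapt to the distributions at a prescribed distance. All these results concern unstructured symbols.

**Testing graphs and Markov chains.** Gutman (1989) gives asymptotically optimal classifiers for Markov sources on a fixed alphabet. Finite-sample tests such as that of Daskalakis, Dikkala and Gravin (2018) depend on the number of states. Dhulipala and Orlitsky (2006) show that patterns of Markov sources on arbitrary alphabets resist universal compression. Our lower bound for walks exploits the same abundance of patterns. Ghoshdastidar et al. (2017) test random graphs through a chosen network statistic, whereas we compete with all statistics at once. Our vertex test uses subgraph frequencies, as in Bickel et al. (2011), but controls all subgraphs of a growing size together.

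## 3 Problem Statement

**Three sampling models.** Let $V$ be a countably infinite vertex set.

- *Edges of order $r$.* A source is a distribution on $V^r$. An observation of size $n$ consists of $n$ independent draws. Unordered edges are included by listing their vertices in random order. This is the sampling scheme behind edge-exchangeable networks (Crane and Dempsey, 2018).
- *Walks.* A source is an initial distribution and a transition kernel on $V$. An observation of size $n$ consists of $n$ independent walks. Each walk has $\ell\ge1$ states with probability $2^{-\ell}$, independently of its transitions.
- *Vertices.* A source is a graphon, that is, a symmetric measurable function $p:[0,1]^2\to[0,1]$. An observation of size $n$ is the graph $G(n,p)$. Its vertices receive independent uniform variables $\xi_i$, and each edge $ij$ is then present independently with probability $p(\xi_i,\xi_j)$.

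**Invariant tests.** A test maps two independent observations to a rejection probability in $[0,1]$. It is *valid* if it rejects with probability at most $1/3$ whenever the two sources coincide. For edges and walks, a function of several observations is *invariant* if it is unchanged when one permutation of $V$ is applied to all of them. For vertices, it must be unchanged when any of the graphs is relabeled.

**The oracle.** A pair $(p,q)$ is *$n$-separated* if some valid invariant test on observations of size $n$ rejects $(p,q)$ with probability at least $2/3$. This test may depend on $p$ and $q$ arbitrarily.

A classifier receives training observations from $p$ and $q$, and a third observation from one of the two. It must name the source of the third. The pair is *$n$-classifiable* if some invariant classifier on observations of size $n$ errs with probability at most $1/3$ in both cases.

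**The objective.**

> **Competitive sample size.** Find the least $N=N(n)$ for which one valid test on observations of size $N$ rejects every $n$-separated pair with probability at least $2/3$.

We write $N_{\mathrm{edge},r}$, $N_{\mathrm{walk}}$ and $N_{\mathrm{vertex}}$ for this number in the three models. The universal test need not be invariant. Throughout, $n$ is sufficiently large, and constants may depend on $r$.

## 4 Main Results

We state each rate with an outline of its proof. The appendices contain the full arguments.

### 4.1 Sampled edges: a polynomial rate

**Theorem 4.1 (Edges and hyperedges).** *For every fixed $r\ge2$,*
$$
N_{\mathrm{edge},r}(n)=\Theta(n^{\gamma_r}),\qquad 
\gamma_r=\min\Big\{\frac{3r+4}{4},\ \frac{2r+4}{3}\Big\}.
$$
*In particular, $N_{\mathrm{edge},2}(n)=\Theta(n^{5/2})$. The lower bound holds even for sources supported on unordered sets of $r$ distinct vertices.*

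The test selects $O(n)$ vertices from a pilot sample, erases the names of all other vertices, and runs an ordinary closeness test on what remains. The main step is to show that this erasure keeps a squared Hellinger distance of order $1/n$. Replacing the oracle's draws one at a time would give only $1/n^2$. We recover the missing factor by first averaging the oracle over subsamples, which makes its total influence bounded.

For the lower bound, auxiliary edges give addresses to $\Theta(n)$ vertices. The oracle can then read an edge as a symbol from an alphabet of size $\Theta(n^r)$.

### 4.2 Sampled walks: a superpolynomial rate

**Theorem 4.2 (Markov sources).** *There are constants $c,C>0$ such that*
$$
n^{c\log\log n}\le N_{\mathrm{walk}}(n)\le n^{C\log\log n}.
$$

A walk has two states on average, yet walks cost more than tuples of any fixed order. Among $n$ walks, some have length $L=\Theta(\log n)$. The repetitions within one such walk can encode a symbol from an alphabet of size $L^{\Theta(L)}$.

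Erasing names alone gives an upper bound of $n^{O(\log n)}$. To improve it, we cut each walk at frequently visited states and apply the Markov property. The obstacle is that a rare state may appear on both sides of a cut. A spanning-tree inequality (Lemma C.1) shows that this seldom happens at all frequency thresholds at once.

### 4.3 Sampled vertices: an exponential rate

**Theorem 4.3 (Graphons).** *There are constants $c,C>0$ such that the following hold.*

1. $c\,2^{2n/3}\le N_{\mathrm{vertex}}(n)\le Cn^2\,2^n$.
2. *Consider classifiers with training graphs on $N$ vertices and a test graph on $n$ vertices, whose class is chosen uniformly. The least $N$ for which one classifier has error at most $2/5$ on every $n$-classifiable pair lies between $cn\,2^n$ and $Cn^2\,2^n$.*

The law of $G(n,p)$ has $2^{\Theta(n^2)}$ outcomes. Even so, the overlapping subgraphs of one graph on $O(n^22^n)$ vertices estimate it in total variation. In the other direction, the neighborhood of a single vertex can carry $n-O(1)$ bits that the oracle can decode.

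**Corollary 4.4 (Classification).** *In each model, consider the least common size of the three observations at which one classifier has error at most $1/3$ on every $n$-classifiable pair. This size obeys the bounds of Theorems 4.1, 4.2 and 4.3(1), respectively.*

### 4.4 Discussion

Theorem 4.1 separates graphs from symbols, since the exponent $5/2$ exceeds the upper bound $3/2$ for symbols. All our lower bounds are information-theoretic. They apply to every universal procedure, including learned ones.

The three results differ in precision. The edge rate is sharp up to a constant factor. For walks, we do not determine the constant in the exponent. For two-sample testing of graphons, we place the base of the exponential between $2^{2/3}$ and $2$ and do not close that gap. We make no claim of computational efficiency for the walk and vertex tests.

## 5 Conclusion

In all three models, a universal test can match every invariant oracle at a cost independent of the size of the graph. That cost is polynomial for edges, slightly superpolynomial for walks, and exponential for vertices. The exact base for graphon testing remains open, as does the case of a single long Markov trajectory.

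## A Common Tools and Proof of Corollary 4.4

### A.1 Two known results

For distributions on a countable set, define
$$
\Delta(P,Q)=\sum_s\frac{(P(s)-Q(s))^2}{P(s)+Q(s)},\qquad 0/0=0.
$$
This quantity is within constant factors of the squared Hellinger distance. It obeys data processing and satisfies $\Delta\le2\,\mathrm{TV}$.

**Fact A.1.** *There are $M_0,\varepsilon_0>0$ such that, for $M\ge M_0$ and $0<\varepsilon\le\varepsilon_0$, the sample complexity of distinguishing $P=Q$ from $\Delta(P,Q)\ge\varepsilon$, for unknown $P,Q$ on $[M]$ and error probability $1/3$, is*
$$
\Theta\big(\min\{M^{3/4}/\varepsilon,\ M^{2/3}/\varepsilon^{4/3}\}\big).
$$

Diakonikolas and Kane (2016) proved the lower bound, and the upper bound up to logarithms. Daskalakis, Kamath and Wright (2018) removed the logarithms.

**Fact A.2** (Yatracos, 1985; Devroye and Lugosi, 2001, Chapter 6). *Suppose a known list of $K\ge2$ distributions contains one within total variation $\varepsilon$ of $P$. Then $O(\varepsilon^{-2}\log K)$ draws from $P$ suffice to find a distribution within $4\varepsilon$ of $P$ with probability $0.99$.*

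### A.2 Tests and classifiers

Let $X,Y,Z$ be independent observations of size $n$, with $X$ from $p$ and $Y$ from $q$. Call $(p,q)$ *$n$-distinguishable* if, for some invariant $f(X,Y,Z)\in[0,1]$, the mean of $f$ changes by at least $1/3$ when the source of $Z$ changes from $p$ to $q$.

A separated pair is classifiable, by running its test on $(X,Z)$. A classifiable pair is distinguishable. We prove the upper bounds for testing on all distinguishable pairs, and all lower bounds on separated pairs.

*Proof of Corollary 4.4.* Running our universal test on $(X,Z)$ gives the required classifier.

The converse is a standard reduction (see Gerber and Polyanskiy, 2024). Take $X,X'$ from the first source and $Y$ from the second. Give $X,Y$ to a universal classifier as training data in random order, and record whether it assigns $X'$ to $X$. This has probability $1/2$ when the sources coincide. It has probability at least $2/3$ for a classifiable pair, because classifiability is symmetric in $p,q$. A constant number of repetitions gives a universal test. In the vertex model, independent observations come from disjoint vertex sets. ∎

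### A.3 From a decoder to an oracle

Fix distributions $P,Q$ on $[M]$. A *decoder* maps one edge or walk to a symbol of $[M]$, or to nothing. Set
$$
\phi=\frac{P(s)-Q(s)}{P(s)+Q(s)}
$$
when the output is $s$, and $\phi=0$ when there is no output. Given $t$ draws from each source, put $D_i=\phi(X_i)-\phi(Y_i)$. Reject if $\sum_iD_i>2(\sum_iD_i^2)^{1/2}$.

**Lemma A.3.** *This test is valid. Suppose the decoder outputs $s$ with probability $a_sP(s)$ under the first source and $a_sQ(s)$ under the second, and set*
$$
\mu=\sum_sa_s\frac{(P(s)-Q(s))^2}{P(s)+Q(s)}.
$$
*If $t\mu\ge1000$, the test rejects with probability at least $0.9$.*

*Proof.* If the sources coincide, the nonzero $D_i$ have independent uniform signs given their absolute values. Hoeffding's inequality bounds the rejection probability by $e^{-2}$.

In the second case, $\mathbb ED_i=\mu$ and $\mathbb ED_i^2\le2\mu$. Chebyshev's inequality gives $\sum D_i\ge t\mu/2$ except with probability $8/(t\mu)$. Markov's inequality gives $\sum D_i^2\le40t\mu$ except with probability $1/20$. The two events together force rejection when $t\mu>640$. ∎

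## B Proof of Theorem 4.1

### B.1 Erasing names keeps the signal

For finite $W\subset V$, let $\pi_W(e)$ record the entries of the tuple $e$ that lie in $W$, with their positions, and the equalities among its other entries. This map takes at most $(|W|+r)^r$ values. Two tuples with the same image differ by a permutation of $V$ that fixes $W$ pointwise. Write $\Delta_W=\Delta(\pi_Wp,\pi_Wq)$. By data processing, $\Delta_W$ is nondecreasing in $W$.

**Lemma B.1.** *Let $(p,q)$ be $n$-distinguishable, and let $W$ be the vertex set of $3n$ draws from each source. Then $\mathbb E\Delta_W\ge1/(18n)$.*

*Proof.* Write the distinguishing function as $f(S,Z_1,\dots,Z_n)$, where $S=(X,Y)$. We may assume it is symmetric in the $Z_i$. Let $F(S,Z_1,\dots,Z_{2n})$ be its average over all $n$-subsets of the $Z_i$. Draw the $Z_i$ from $p_t=(1-t)p+tq$, and set $g(t)=\mathbb EF=\mathbb Ef$. Then $g$ is a polynomial and $|g(1)-g(0)|\ge1/3$.

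Fix $S$ and $t$, and write the orthogonal decomposition of Hoeffding (1948) as $f=\sum_{I\subseteq[n]}f_{|I|}(Z_I)$. Then
$$
F=\sum_{I\subseteq[2n],\,|I|\le n}\rho_{|I|}f_{|I|}(Z_I),\qquad \rho_k=\binom nk\Big/\binom{2n}k\le2^{-k}.
$$
Since $k\rho_k\le1/2$,
$$
\sum_{i=1}^{2n}\mathbb E\operatorname{Var}(F\mid Z_{-i})
=\sum_{k\ge1}k\rho_k\binom nk\|f_k\|_2^2\le\tfrac12\operatorname{Var}f\le\tfrac18 .
$$
By symmetry, $v=\operatorname{Var}(F\mid S,Z_{-1})$ satisfies $\mathbb Ev\le1/(16n)$.

Differentiating the product measure gives
$$
g'(t)=2n\,\mathbb E\sum_e\big(q(e)-p(e)\big)F(S,e,Z_{-1}).
$$
Let $W_t$ be the vertex set of $(S,Z_{-1})$. By invariance, $F(S,e,Z_{-1})$ depends on $e$ only through $\pi_{W_t}(e)$. Subtract its conditional mean and apply Cauchy–Schwarz over the values of $\pi_{W_t}$. With $\tau=\min\{t,1-t\}$ we have $p_t\ge\tau(p+q)$. The inner sum is therefore at most $(v\Delta_{W_t}/\tau)^{1/2}$ in absolute value.

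Each $Z_i$ can be generated by choosing between a fresh draw from $p$ and a fresh draw from $q$. This gives a coupling with $W_t\subseteq W$. A second application of Cauchy–Schwarz yields $|g'(t)|\le\frac12(n\,\mathbb E\Delta_W/\tau)^{1/2}$. Since $\int_0^1\tau^{-1/2}dt=2\sqrt2$, we obtain $1/3\le(2n\,\mathbb E\Delta_W)^{1/2}$. ∎

### B.2 From the mean to constant probability

The next lemma is a one-sided concentration bound in the spirit of Talagrand (1995). Its proof uses the sequential coupling method of Marton (1986).

**Lemma B.2.** *Let $h\ge0$ be a nondecreasing function of finite multisets that grows by at most $b$ when one element is added. Let $h_m$ be its value on $m$ independent draws from a discrete law $\kappa$. For every $a>0$,*
$$
\mathbb Eh_m\le2a+2b\log\frac1{\Pr(h_{2m}<a)}.
$$

*Proof.* We may assume the event $\{h_{2m}<a\}$ has positive probability. Let $\tilde Z_1,\dots,\tilde Z_{2m}$ be the draws conditioned on it, and let $\kappa_i$ be the law of $\tilde Z_i$ given its predecessors. Put $\delta_i=\sum_z(\kappa(z)/2-\kappa_i(z))_+$. The inequality $(1/2-x)_+\le x\log x-x+1$ and the chain rule give
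$$
\sum_i\mathbb E\delta_i\le\sum_i\mathbb E\,\mathrm{KL}(\kappa_i\|\kappa)=\log\frac1{\Pr(h_{2m}<a)}.
$$

Let $Z_i'$ be empty with probability $1/2$ and distributed as $\kappa$ otherwise. At each step, couple $Z_i'$ maximally with $\tilde Z_i$ given the past. The $Z_i'$ are then independent. Given the past, $Z_i'$ is nonempty and different from $\tilde Z_i$ with probability $\delta_i$. Hence $\mathbb Eh(Z')\le a+b\sum_i\mathbb E\delta_i$.

At least $m$ of the $Z_i'$ are nonempty with probability at least $1/2$. Thus $\mathbb Eh(Z')\ge\frac12\mathbb Eh_m$. ∎

### B.3 Upper bound

Let $w(v)=p\{e:v\in e\}+q\{e:v\in e\}$, so that $\sum_vw(v)\le2r$. We first show that
$$
\Delta_{W\cup\{v\}}\le\Delta_W+4w(v).\tag{B.1}
$$
The function $(x-y)^2/(x+y)$ is at most $x+y$, and its partial derivatives lie in $[-3,1]$. Adding $v$ to $W$ moves the tuples containing $v$ into new cells. The new cells contribute at most $w(v)$. The contribution of the old cells grows by at most $3w(v)$. This proves (B.1).

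The test has three steps.

1. Take $n^2$ draws from each source. Let $H$ consist of the vertices whose empirical value of $w$ is at least $1/(2n)$.
2. Let $W$ consist of $H$ and the vertices of $6n$ fresh draws from each source.
3. Apply the test of Fact A.1 to $\pi_Wp$ and $\pi_Wq$, with $\varepsilon=1/(72n)$ and fresh draws.

We always have $|H|\le4rn$. By a Chernoff bound, $H$ contains every $v$ with $w(v)\ge1/n$, except with probability $2rn\,e^{-n/8}$. Fix such an $H$, and suppose $(p,q)$ is $n$-distinguishable.

Apply Lemma B.2 with $\kappa=p\otimes q$, $m=3n$ and $a=1/(72n)$. Take $h=\Delta_{H\cup W'}$, where $W'$ is the vertex set of the draws. By (B.1), we may take $b=8r/n$. Lemma B.1 gives $\mathbb Eh_m\ge1/(18n)$, and therefore
$$
\Pr\big(\Delta_W\ge1/(72n)\big)\ge1-e^{-1/(576r)}.
$$

Repeat steps 2 and 3 a sufficiently large constant number of times, and reject if any repetition rejects. Use majority votes to make the total error probability of the calls in step 3 at most $1/10$. The test is valid because $p=q$ implies $\pi_Wp=\pi_Wq$. It rejects every distinguishable pair with probability at least $2/3$.

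Each call has an alphabet of size $O(n^r)$. The total sample size is
$$
O\big(n^2+\min\{n^{3r/4+1},\,n^{2r/3+4/3}\}\big)=O(n^{\gamma_r}).
$$

### B.4 Lower bound

**Construction.** Let $k=\lfloor cn\rfloor$ for a small constant $c$, and let $m=\lceil(rk)^{1/4}\rceil$. We use three kinds of vertices:

- a set $R$ of $r-1$ *roots*, with a fixed subset $R'$ of size $r-2$;
- *hubs* $h_1,\dots,h_{4m}$, divided into four groups of size $m$;
- *data vertices* $x_{j,i}$, for $j\in[r]$ and $i\in[k]$.

Give each data vertex a distinct *address*, consisting of one hub from each group. For a distribution $P$ on $[k]^r$, define a source $p_P$ as follows.

| Edge | Probability |
|---|---|
| $R\cup\{h_j\}$ | $0.6\,j/(1+2+\dots+4m)$ |
| $R'\cup\{h,x\}$, with $h$ in the address of $x$ | $0.2/(4rk)$ |
| $\{x_{1,s_1},\dots,x_{r,s_r}\}$, with $s\in[k]^r$ | $0.2\,P(s)$ |

**Decoding.** Use the first $\lfloor n/2\rfloor$ draws from the first source.

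1. Declare a vertex a root if it occurs in more than half of these draws.
2. Identify the hubs as the remaining vertices of the edges that contain all roots. Number them by the frequencies of those edges.
3. Give any other vertex the name $x_{j,i}$ if the hubs that share a sampled edge with it are exactly the address of $x_{j,i}$.

If there are ties, or the wrong number of roots or hubs, assign no names. Decode a later edge as $s$ if its vertices are named $x_{1,s_1},\dots,x_{r,s_r}$.

Apply the test of Lemma A.3 to $t=\lfloor n/2\rfloor$ unused draws from each source. The whole procedure is invariant. It is valid for every source, by conditioning on the draws that define the decoder.

**Power.** Under $p_P$, each root occurs with probability at least $0.6$ and every other vertex with probability at most $0.4$. The edges $R\cup\{h_j\}$ have probabilities $O(1/m)$, separated by $\Omega(1/m^2)$. By Bernstein's inequality, the roots and hubs are identified correctly except with probability $O(n)\exp(-\Omega(n/m^3))=o(1)$.

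For small $c$, each data vertex has all four of its address edges sampled with probability at least $1-1/(100r)$. Call $s$ *readable* if this holds for all of its $r$ vertices. By Markov's inequality, with probability at least $0.98$ the readable symbols carry at least half of the sum defining $\Delta(P,Q)$.

On these events, Lemma A.3 applies with $a_s=0.2$ for readable $s$ and $a_s=0$ otherwise. Thus $\mu\ge0.1\,\Delta(P,Q)$. It follows that $(p_P,p_Q)$ is $n$-separated whenever $\Delta(P,Q)\ge3\cdot10^4/n$.

One draw from $P$ suffices to simulate one draw from $p_P$. A universal test therefore solves the problem of Fact A.1 with $M=k^r$ and $\varepsilon=3\cdot10^4/n$. It needs $\Omega(n^{\gamma_r})$ draws. ∎

## C Proof of Theorem 4.2

### C.1 Returns to rare states

Fix a Markov chain $(X_t)_{t\ge1}$ with kernel $K$, and define
$$
m(v)=\sum_{t\ge1}2^{-t}\Pr(X_t=v),\qquad\text{so that}\quad\sum_{v\in V}m(v)=1.
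$$
Call a level $\lambda\in(0,1]$ *bad* for $X_1,\dots,X_\ell$ if there are $s<i<t\le\ell$ with
$$
X_s=X_t\quad\text{and}\quad m(X_s)<\lambda\le m(X_i).
$$
Let $B=\int_0^1\mathbf 1\{\lambda\text{ is bad}\}\,d\lambda/\lambda$.

**Lemma C.1.** *For every chain and every $\ell\ge1$, we have $\mathbb Ee^B\le(4\ell)^\ell$.*

*Proof.* Add a starting state $X_0=o$, with $m(o)=1$ and with $K(o,\cdot)$ equal to the initial distribution. Put $J(x,y)=m(x)K(x,y)/2$. The definition of $m$ gives, for $y\in V$,
$$
\sum_{y'}J(x,y')\le m(x),\qquad\sum_{x'}J(x',y)=m(y).\tag{C.1}
$$
In particular, $J(x,y)\le\min\{m(x),m(y)\}$.

Fix the equality pattern of $X_1,\dots,X_\ell$. It determines a connected directed multigraph with $\ell$ edges, whose vertices are $o$ and the classes of equal positions. A walk with this pattern labels the classes by distinct states. Fix a labeling $x$ of positive probability.

At level $\lambda$, call a vertex *low* if its mass $m$ is below $\lambda$, and *high* otherwise. Ignoring directions, choose a minimum spanning tree $T$, where the weight of an edge is the larger mass of its endpoints. By Kruskal's algorithm, at every level each component of the subgraph induced by the low vertices is connected within $T$.

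Root $T$ at $o$. For $e\in T$, let $u(e)$ be the mass of the parent endpoint. For $e\notin T$, let $u(e)$ be the smaller mass of its endpoints. Writing $e^-$ for the tail of $e$,
$$
\Pr(x)=\prod_e\frac{2J(e)}{m(e^-)}
\le2^\ell\prod_{e\in T}\frac{J(e)}{u(e)}\cdot\prod_e\frac{u(e)}{m(e^-)}.\tag{C.2}
$$
The negative logarithm of the last product equals
$$
\int_0^1\Big(\#\{e:u(e)<\lambda\}-\#\{e:e^-\text{ is low}\}\Big)\frac{d\lambda}\lambda .
$$

We have $u(e)<\lambda$ exactly when $e$ has a low endpoint and is not a tree edge from a high parent to a low child. There is exactly one such tree edge for each low component. Hence the integrand equals
$$
\#\{\text{steps from a high vertex to a low vertex}\}-\#\{\text{low components}\}.
$$
The walk starts high and enters every low component at least once. At a bad level, it enters some component at least twice. So the integral is at least $B$, and (C.2) gives
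$$
\Pr(x)\,e^{B(x)}\le2^\ell\sum_T\prod_{e\in T}\frac{J(e)}{m(\text{parent endpoint of }e)},
$$
where the sum now runs over all spanning trees.

For a fixed $T$, sum over all labelings by states of positive mass, distinct or not. Eliminating the leaves one at a time with (C.1) bounds this sum by $1$. There are at most $2^\ell$ trees and at most $\ell^\ell$ patterns. ∎

### C.2 Covering the laws of partly named walks

Let $W\subset V$ be finite and nonempty, and let $L\ge2$. For a walk of length at most $L$, let $\pi_{W,L}$ record its length, its entries in $W$ with their positions, and the equalities among its other entries. Map all longer walks to one extra symbol.

**Lemma C.2.** *Let $0<\varepsilon<1$. The laws $\pi_{W,L}\,p$, over all walk sources $p$, admit an $\varepsilon$-cover in total variation whose size has logarithm at most $(|W|L^L/\varepsilon)^{O(1)}$.*

*Proof.* Set
$$
\delta=\frac{\varepsilon}{2(2L^3)^L},\qquad
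\theta=\frac{\delta}{2^{L+1}|W|},\qquad
\theta'=\frac{\theta\delta}{2(4L)^L}.
$$
Fix a source and a length $\ell\le L$. Choose a set $W'\supseteq W\cup\{v:m(v)\ge\theta'\}$ of size $R=|W|+\lceil1/\theta'\rceil$.

**Exceptional walks.** A state $v$ is visited with probability at most $2^Lm(v)$. So the walk visits a state of $W$ with mass below $\theta$ with probability at most $\delta/2$. By Lemma C.1 and Markov's inequality, all levels in $[\theta',\theta]$ are bad with probability at most $(4L)^L\theta'/\theta=\delta/2$. Call the walk *regular* if neither event occurs.

**Cutting the walk.** For $A\subseteq[\ell]$, a partition $\sigma$ of $[\ell]\setminus A$, and $z\in W^A$, define
$$
F_{A,\sigma}(z)=\Pr\big(X_A=z,\ \ X_i\notin W\text{ for }i\notin A,\ \ X\text{ is constant on each class of }\sigma\big).
$$
Different classes may take the same value here. Build a set $C$ of positions, starting from $A$. Whenever a class of $\sigma$ has members on both sides of a position in $C$, add that class to $C$. The final set depends only on $A$ and $\sigma$.

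Consider a regular walk in the event defining $F_{A,\sigma}(z)$, and a level $\lambda\in[\theta',\theta]$ that is not bad for it. The states at positions in $A$ have mass at least $\lambda$. Since $\lambda$ is not bad, each class added to $C$ inherits this property. Thus $X_i\in W'$ for all $i\in C$. Let $F'_{A,\sigma}$ be defined like $F_{A,\sigma}$ with this extra requirement. Then $\|F_{A,\sigma}-F'_{A,\sigma}\|_1\le\delta$.

Every class outside $C$ lies in a single gap of $C$. The Markov property therefore gives
$$
F'_{A,\sigma}(z)=\sum_y\prod_{j=0}^{|C|}K_j(y_j,y_{j+1}).\tag{C.3}
$$
Here $y=(y_1,\dots,y_{|C|})$ lists the states at the positions of $C$. It agrees with $z$ on $A$, takes values in $W'\setminus W$ elsewhere, and is constant on classes. The factor $K_j\in[0,1]$ is the probability of crossing the $j$th gap from $y_j$ to $y_{j+1}$ while meeting the constraints inside that gap. The first factor starts from $y_0=o$, and the last has no prescribed endpoint.

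**Counting parameters.** Number the elements of $W'\setminus W$. Then (C.3) is a polynomial, with coefficients independent of the source, in at most $(L+1)R^2$ parameters. Over all $z$, it has at most $R^L$ terms. Rounding each parameter down to a multiple of $\delta/((L+1)R^L)$ changes it by at most $\delta$ in $\ell_1$. There are at most $L(2L)^L$ triples $(\ell,A,\sigma)$. So the number of possible rounded parameter lists has logarithm at most $(|W|L^L/\varepsilon)^{O(1)}$.

By Möbius inversion on the partition lattice, the probability of the *exact* equality pattern $\sigma$ is a linear combination of the $F_{A,\sigma'}$ over coarsenings $\sigma'$ of $\sigma$. It has at most $L^L$ terms, with coefficients at most $L!$ in absolute value. For each $\ell$, the rounded list thus determines the projected law up to $\ell_1$ error
$$
(2L)^L\,L^L\,L!\cdot2\delta\le\varepsilon.
$$
The law of $\ell$ is the same for all sources. Two sources with the same list therefore have projected laws within total variation $\varepsilon$. Choose one source for each list that occurs. ∎

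### C.3 Upper bound

Let $L=\lceil2\log_2n\rceil$. Let $w(v)$ be the probability that a walk has length at most $L$ and visits $v$, summed over the two sources. Then $\sum_vw(v)\le4$.

Draw $n^4$ walks from each source. Let $W$ consist of one fixed state and all states of the drawn walks of length at most $L$. Then $|W|\le2Ln^4+1$. Except with probability $4n^3e^{-n}$, the set $W$ contains every $v$ with $w(v)\ge n^{-3}$.

Fix such a $W$, and suppose $(p,q)$ is $n$-distinguishable through $f$. Some walk among the $3n$ given to $f$ is longer than $L$ with probability at most $3/n$. Two of the short walks share a state outside $W$ with probability at most
$$
\binom{3n}2\sum_{v\notin W}w(v)^2\le\frac{18}n.
$$
Outside these events, invariance makes $f$ a fixed function of the images of the individual walks under $\pi_{W,L}$. Subadditivity of total variation now gives
$$
n\,\mathrm{TV}(\pi_{W,L}\,p,\ \pi_{W,L}\,q)\ge\frac13-\frac{42}n\ge\frac14 .
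$$

Use Lemma C.2 and Fact A.2, with $\varepsilon=1/(80n)$ and fresh walks, to estimate each projected law within $1/(20n)$. Reject if the two estimates are more than $1/(8n)$ apart. This test is valid and has the required power. Its sample size is $(nL^L)^{O(1)}=n^{O(\log\log n)}$.

### C.4 Lower bound

Let $k=\lfloor\frac18\log_2n\rfloor$. For each permutation $s=(s_1,\dots,s_k)$ of $[k]$, define a chain $\mathcal C_s$ on its own copy of $[k]$. It starts at $1$. At each step it applies one of the following two maps, chosen by a fair coin:
$$
1\mapsto2\mapsto\cdots\mapsto k\mapsto s_1,\qquad\qquad s_1\mapsto s_2\mapsto\cdots\mapsto s_k\mapsto s_1 .
$$
The sampled walk equals $\omega_s=(1,\dots,k,s_1,\dots,s_k)$ with probability at least $16^{-k}\ge n^{-1/2}$. Different permutations give different equality patterns of $\omega_s$.

Draw an arc from $s$ to $s'\ne s$ if $\mathcal C_s$ can produce the pattern of $\omega_{s'}$. Each chain has at most $4^k$ walks of length $2k$, so all out-degrees are at most $4^k$. By Turán's theorem, there is a set $\mathcal S$ containing no arc, of size
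$$
M\ge\frac{k!}{2\cdot4^k+1}=n^{\Omega(\log\log n)}.
$$

For a distribution $P$ on $\mathcal S$, let $p_P$ be the disjoint union of these chains, started in $\mathcal C_s$ with probability $P(s)$. Decode a walk as $s\in\mathcal S$ if it has the pattern of $\omega_s$. This decoder is invariant, never returns a wrong symbol, and has $a_s\ge n^{-1/2}$. By Lemma A.3, $(p_P,p_Q)$ is $n$-separated whenever $\Delta(P,Q)\ge\varepsilon_0$.

One draw from $P$ suffices to simulate one walk. Fact A.1 gives $N_{\mathrm{walk}}(n)=\Omega(M^{2/3})=n^{\Omega(\log\log n)}$. ∎

## D Proof of Theorem 4.3

### D.1 Upper bounds

Let $\mu$ be the law of $G(n,p)$. Split the vertices of $G(N,p)$ into $n$ groups of size $g$, where $N=ng$. A *transversal* picks one vertex from each group. Let $\hat\mu(H)$ be the fraction of transversals that induce the labeled graph $H$.

**Lemma D.1.** *If $N\ge n^22^n$, then $\mathbb E\,\mathrm{TV}(\hat\mu,\mu)\le\frac12(n^22^n/N)^{1/2}$.*

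*Proof.* Choose two transversals independently and uniformly. Let $S\subseteq[n]$ be the set of groups in which they coincide. The vertices of the second transversal outside $S$ are disjoint from the first transversal. Hence
$$
\Pr(\text{both induce }H\mid S)\le\mu(H)\,\mu_{S^c}(H|_{S^c}),
$$
where $\mu_{S^c}$ is the law of the subgraph induced on $S^c$.

Divide by $\mu(H)$ and sum over the support of $\mu$. At most $(n-1)|S|$ vertex pairs meet $S$, so the sum is at most $2^{(n-1)|S|}$. Each group belongs to $S$ independently with probability $1/g$. Therefore
$$
1+\mathbb E\chi^2(\hat\mu\|\mu)\le\Big(1+\frac{2^{n-1}}g\Big)^n\le1+\frac{n2^n}g .
$$
The claim follows from $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and Jensen's inequality. ∎

An $n$-distinguishable pair satisfies $\mathrm{TV}(\mu_p,\mu_q)\ge1/3$. Take $N=Cn^22^n$ for a large integer $C$. For part (1), reject when $\mathrm{TV}(\hat\mu_p,\hat\mu_q)>1/6$. Lemma D.1 and Markov's inequality bound both errors by $1/3$.

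For part (2), assign a test graph $H$ to $p$ when $\hat\mu_p(H)\ge\hat\mu_q(H)$. The error is at most
$$
\tfrac13+\mathbb E\,\mathrm{TV}(\hat\mu_p,\mu_p)+\mathbb E\,\mathrm{TV}(\hat\mu_q,\mu_q)\le\tfrac25 .
$$

### D.2 Lower bounds

**Construction.** Choose a large constant $b$, then a small constant $c>0$, and set $M=2\lfloor c2^n\rfloor$. There are $n^3$ *anchor* types and $M$ *data* types. Draw a symmetric binary matrix $A$ on the types, with independent entries up to symmetry:

- an entry between two distinct anchor types is $1$ with probability $1/4$;
- an entry between an anchor type and a data type is $1$ with probability $1/2$;
- all other entries are $0$.

Given $A$ and a distribution $P$ on $[M]$, define a graphon $p_{A,P}$ as follows. A vertex has a data type drawn from $P$ with probability $b/n$, and a uniform anchor type otherwise. Adjacency is given by $A$.

**Lemma D.2.** *Fix $P,Q$ with $\Delta(P,Q)\ge\varepsilon_0$. With probability at least $0.99$ over $A$, the pair $(p_{A,P},p_{A,Q})$ is $n$-separated.*

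*Proof.* We first decode the data types of $G(n,p_{A,P})$ using $A$. Probabilities are over both $A$ and the graph. Except with probability $O(1/b)+o(1)$, there are between $b/2$ and $2b$ data vertices, and the $u\ge n-2b$ anchors have distinct types. Condition on such a list of types.

*Separating the two kinds.* By Hoeffding's inequality, with probability $1-o(1)$ the data vertices are exactly those of degree above $3n/8$.

*Naming the anchors.* Let $\xi$ be the true assignment of anchor types. Let $\xi'$ be an injective assignment that differs from it in $t\ge1$ places. At least $t(u-2)/2$ pairs $\{i,j\}$ satisfy $\{\xi_i,\xi_j\}\ne\{\xi'_i,\xi'_j\}$. For $\xi'$ to explain the graph, each such pair imposes an equality between two entries of $A$. Every entry occurs in at most two equalities, so at least a third of them can be chosen to involve disjoint entries. These hold independently, each with probability $5/8$. Thus some wrong assignment explains the graph with probability at most
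$$
\sum_{t\ge1}n^{4t}(5/8)^{t(u-2)/6}=o(1).
$$

*Naming the data vertices.* A wrong data type has the same adjacencies to the anchors as the true type with probability $2^{-u}$. The total failure probability of this step is at most $2bM2^{2b-n}$, which is small for small $c$.

Next choose $E\subseteq[M]$ with $P(E)-Q(E)\ge\varepsilon_0/2$. Let $\mathcal G$ be the set of graphs for which decoding is unique and the fraction of data types in $E$ exceeds $(P(E)+Q(E))/2$. This set is closed under relabeling. Reject when the first graph lies in $\mathcal G$ and the second does not.

For equal sources, the rejection probability has the form $x(1-x)\le1/4$, so the test is valid. For $(p_{A,P},p_{A,Q})$, apply the decoding bounds to both graphs, and Hoeffding's inequality to their data types. For suitable $b$ and $c$, the test fails with probability at most $1/300$, averaged over $A$. Markov's inequality completes the proof. ∎

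**Part (1).** Given $N$ draws from each of $P$ and $Q$, draw $A$, simulate the two graphs on $N$ vertices, and run a universal test. It rejects with probability at most $1/3$ if $P=Q$. By Lemma D.2, it rejects with probability at least $0.66$ if $\Delta(P,Q)\ge\varepsilon_0$. A constant number of repetitions solves the problem of Fact A.1. Hence $N=\Omega(M^{2/3})=\Omega(2^{2n/3})$.

**Part (2).** Divide the data types into $M/2$ pairs. Let $E$ contain one member of each pair, chosen independently and uniformly. Let $P$ be uniform on $E$ and $Q$ uniform on its complement. By Lemma D.2, a classifier with the stated guarantee has error at most $0.41$, averaged over $A$ and $E$.

Now reveal $A$ and the types of all sampled vertices. A data vertex of the test graph shares its pair with a data vertex of a training graph with probability at most
$$
b\cdot\frac{2Nb}n\cdot\frac2M=\frac{4b^2N}{nM}.
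$$
If this does not occur, flip both the class of the test graph and the choice of $E$ on the pairs it uses. The revealed data and their probability are unchanged, so the two classes are equally likely. The error is therefore at least $\frac12\big(1-4b^2N/(nM)\big)$. This forces $N=\Omega(nM)=\Omega(n2^n)$. ∎
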